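\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
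\newcommand{\sV}{\mathsf{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Lower complexity bounds of quantum first-order methods\\
for bilinear saddle-point problems and linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard lower complexity bounds for bilinear saddle-point problems (SPPs),
convex quadratic programs and linear systems rest on one principle: a first-order
method cannot do better than a Krylov subspace. Existing proofs of this principle
need the inquiry points to be classical. We prove it for quantum methods, which may
call the first-order oracle in superposition, at unlimited precision, and at many
points in parallel. Every quadratic instance can be lifted to a larger one on which
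$t$ rounds of quantum inquiries achieve essentially no more than $t$ steps under the
linear span assumption. Consequently, with $q$ inquiries per round and in dimension
$O(qt^3\log(2qt))$, the error of any quantum method on SPPs is
$\Omega(L_fR_X^2/t^2+\|A\|R_XR_Y/t)$. For strongly convex quadratics and for linear
systems we obtain the exact minimax error in high dimension. It equals that of the
Chebyshev iteration, so quantum inquiries do not save a single iteration in the worst
case. The main tool is a lower bound for following a vector through a chain of random
rotations, which we prove by means of the branching rule of the rotation group.

\medskip
\noindent\textbf{Keywords} Saddle-point problems, first-order methods, Krylov
subspaces, quantum query complexity, lower complexity bound

\medskip
\noindent\textbf{Mathematics Subject Classification} 90C25, 90C60, 65F10, 68Q12, 68Q17
\end{abstract}

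\section{Introduction}

We study the bilinear saddle-point problem (SPP)
\begin{equation}\label{eq:spp}
\min_{x\in X}\max_{y\in Y}\ f(x)+\langle Ax-b,y\rangle ,
\end{equation}
where $X\subseteq\RR^n$ and $Y\subseteq\RR^m$ are closed convex sets, $f$ is convex
with an $L_f$-Lipschitz gradient, and $\|A\|\le L_A$. Its primal objective and
optimal value are
\[
\phi(x):=f(x)+\max_{y\in Y}\langle Ax-b,y\rangle,\qquad \phi^*:=\min_{x\in X}\phi(x).
\]
The choice $X=\RR^n$, $Y=\RR^m$ gives the affinely constrained problem
\begin{equation}\label{eq:eco}
f^*:=\min_{x\in\RR^n}\{f(x):\ Ax=b\},
\end{equation}
which in turn contains unconstrained minimization and linear systems. All our hard
instances have a quadratic objective $f(x)=\frac12x^\top Hx-h^\top x$.

A first-order method learns about $f$ and $A$ from the oracle
\begin{equation}\label{eq:oracle}
\cO(x,y):=\big(\nabla f(x),\,Ax,\,A^\top y\big).
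\end{equation}
If $X$ and $Y$ are balls of radii $R_X$ and $R_Y$, Nesterov's smoothing scheme
\cite{Nes05} reaches the error $O(L_fR_X^2/t^2+L_AR_XR_Y/t)$ after $t$ inquiries.
Ouyang and Xu \cite{OX} showed that no deterministic method has a better rate. They
first treat methods whose iterates stay in the linear span of earlier answers, and
hence in a Krylov subspace. They then remove this assumption by Nemirovski's technique
\cite{Nem91,Nem92}, in which an adversary looks at each inquiry and rotates the
unexplored part of the instance away from it.

\subsection{Main goal}

A program that evaluates \eqref{eq:oracle} can also be run on a superposition of
inputs. Such access can be much stronger than classical access. For example, one
coherent evaluation of a function yields its whole gradient \cite{Jor05}. This leads
to the following question.
\begin{center}
\fbox{\parbox{.88\linewidth}{Can a method that calls the first-order oracle in
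superposition do better than a Krylov subspace?}}
\end{center}

We use the usual query model. A \emph{quantum first-order method with $t$ rounds and
$q$ inquiries per round}, or \emph{$(t,q)$-method}, has a state space $\cH=\CC^\Omega$
for some finite set $\Omega$. Besides arbitrary workspace, each label $\omega\in\Omega$
specifies points $(x_i^\omega,y_i^\omega)\in\RR^n\times\RR^m$ and vectors
$\xi_i^\omega\in\RR^n\times\RR^m\times\RR^n$ for $i=1,\ldots,q$. One round is the
unitary
\begin{equation}\label{eq:qoracle}
\sO\,|\omega\rangle:=\exp\Big(\ii\sum_{i=1}^q
\big\langle \xi_i^\omega,\cO(x_i^\omega,y_i^\omega)\big\rangle\Big)|\omega\rangle .
\end{equation}
This is the map $|x,y,z\rangle\mapsto|x,y,z+\cO(x,y)\rangle$ written in the Fourier
basis of the answer register. The method prepares
\begin{equation}\label{eq:method}
\psi_t=\sV_t\,\sO\cdots\sV_2\,\sO\,\sV_1\,\sO\,\psi_0 ,
\end{equation}
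measures $\omega$, and outputs a pair $(\bar x,\bar y)=(\bar x^\omega,\bar y^\omega)\in X\times Y$.
The unit vector $\psi_0$, the unitaries $\sV_j$ and the labels are arbitrary. They may
depend on all the data except $H$ and $A$.

None of our bounds depends on $|\Omega|$ or on the magnitudes of the vectors in
\eqref{eq:qoracle}, so the precision is unlimited. By Fourier sampling in $\xi$, one
round reads $q$ answers to any prescribed accuracy. Values of $f$ are available too,
because $f(x)=\frac12\langle x,\nabla f(x)-h\rangle$.

One may prefer an oracle that rounds the answers and writes their bits into a register.
To cover all such conventions, we say that a method has an \emph{arbitrary encoding}
if \eqref{eq:qoracle} is replaced by $\sum_\omega|\omega\rangle\langle\omega|\otimes\sO_\omega$.
Here $\sO_\omega$ is a unitary on an additional finite-dimensional register, and it
may be any Borel function of the $q$ exact answers $\cO(x_i^\omega,y_i^\omega)$.

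Two obstacles separate this model from the known arguments. An adversary cannot rotate
the instance away from a superposition of all directions. In addition, the oracle is
linear, so it has no region in which a hidden direction is invisible. In fact, any two
distinct matrices can be told apart with certainty in one round.

\subsection{Main results}

The answer to the question is negative. Our general result is
Theorem~\ref{thm:transfer} in section~\ref{sec:quantum}. It lifts any quadratic
instance to a larger one on which the useful part of the output of a $(t,q)$-method is
close to the $t$-th Krylov subspace of the original instance. Here we state three
consequences. Throughout, $t$ and $q$ are positive integers, and $C$ is a sufficiently
large absolute constant.

\begin{theorem}[bilinear saddle-point problems]\label{thm:spp}
Let $m=n$ be a multiple of $2t+2$ with $n\ge Cqt^3\log(2qt)$. Let $L_f,L_A\ge0$, and
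let $X$ and $Y$ be Euclidean balls about the origin with radii $R_X,R_Y>0$. For every
$(t,q)$-method there is an instance of \eqref{eq:spp} with $0\preceq H\preceq L_fI$
and $\|A\|\le L_A$ on which, with probability at least $0.9$,
\[
\phi(\bar x)-\phi^*\ \ge\ \frac{L_fR_X^2}{140(t+1)^2}+\frac{L_AR_XR_Y}{14(t+1)} .
\]
If $\mu>0$ and $R_X\ge L_AR_Y/(14\mu(t+1))$, there is also an instance with
$f=\frac\mu2\|\cdot\|^2$ and $\|A\|\le L_A$ on which, with probability at least $0.9$,
\[
\phi(\bar x)-\phi^*\ \ge\ \frac{L_A^2R_Y^2}{392\,\mu(t+1)^2}.
\]
\end{theorem}

By weak duality, the same bounds hold for the duality gap.

\begin{theorem}[affinely constrained problems]\label{thm:eco}
Let $m=n$ be as in Theorem~\ref{thm:spp}, and let $L_f\ge0$ and $L_A,\mu>0$. For every
$(t,q)$-method there is an instance of \eqref{eq:eco} with $0\preceq H\preceq L_fI$,
$\|A\|\le L_A$ and a unique solution $x^*\neq0$ on which, with probability at least $0.9$,
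\[
f(\bar x)-f^*\ge\frac{L_f\|x^*\|^2}{140(t+1)^2}
\qquad\text{and}\qquad
\|A\bar x-b\|\ge\frac{L_A\|x^*\|}{14(t+1)} .
\]
There is also an instance with $f=\frac\mu2\|\cdot\|^2$, $\|A\|\le L_A$ and a unique
primal-dual solution $(x^*,y^*)$, $y^*\ne0$, on which, with probability at least $0.9$,
\[
\|\bar x-x^*\|\ge\frac{L_A\|y^*\|}{16\,\mu(t+1)} .
\]
\end{theorem}

The lifting loses no rounds, and so it also gives exact rates. Let $T_j$ be the
Chebyshev polynomial of degree $j$, and for $K>1$ put
\[
E_j(K):=\frac1{T_j\big(\frac{K+1}{K-1}\big)}
=2\left[\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^{j}
+\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^{j}\right]^{-1}.
\]

\begin{theorem}[exact linear rates]\label{thm:exact}
Let $\kappa\ge2$ and $\eps\in(0,1)$. Consider either of the following classes.
\begin{enumerate}
\item[(i)] Minimization of $f$ over $\RR^n$, with the eigenvalues of $H$ in
$[1,\kappa]$. Put $j=t+1$ and $K=\kappa$.
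\item[(ii)] Square systems $Ax=b$, with the singular values of $A$ in $[1,\kappa]$.
Put $j=\lceil t/2\rceil$ and $K=\kappa^2$.
\end{enumerate}
Let $n$ be a multiple of $j+1$ with
$n\ge C\eps^{-1}qt^3\log\big(2qt\kappa/(\eps E_j(K))\big)$. For every $(t,q)$-method
there is an instance in the class, with solution $x^*\ne0$, on which
\[
\|\bar x-x^*\|\ \ge\ (1-\eps)\,E_j(K)\,\|x^*\|
\]
with probability at least $1-\eps$.
\end{theorem}

The Chebyshev iteration guarantees the relative error $E_j(K)$ with $t$ classical
inquiries. Thus, for large $\kappa$, a small relative error $\epsilon$ costs about
$\frac12\sqrt\kappa\log(2/\epsilon)$ rounds in case (i) and about
$\kappa\log(2/\epsilon)$ rounds in case (ii), for classical and quantum methods alike.

All three theorems also hold for methods with an arbitrary encoding and at most $t/2$
rounds. Section~\ref{sec:tight} shows that this factor $2$ is necessary.

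\subsection{Literature review}

\noindent\textbf{Classical methods.}
The reduction of deterministic methods to Krylov subspaces is due to Nemirovski
\cite{Nem91,Nem92} for linear equations and to Ouyang and Xu \cite{OX} for
\eqref{eq:spp} and \eqref{eq:eco}. Randomized methods need different arguments. These
were developed for eigenvectors in \cite{SER18} and for regression in \cite{BHSW20},
and a reduction to block Krylov methods was given in \cite{CDLLN23}. Recently
Derezi\'nski, Epperly and Meyer \cite{DEM26} proved that randomized methods need
$\Omega(\kappa\log(1/\epsilon))$ products to solve a linear system, and Shamir
\cite{Sha26} gave a simple proof.

\smallskip
\noindent\textbf{Quantum gradient oracles.}
Garg, Kothari, Netrapalli and Sherif ruled out a quantum speedup for nonsmooth convex
minimization \cite{GKNS21a} and, up to logarithmic factors, for smooth convex
minimization \cite{GKNS21b}. Their functions are built from maxima of linear forms, in
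which a hidden direction has no influence on the oracle at most points. Quadratic and
bilinear functions do not have this property. To our knowledge, the bounds
$\Omega(L_fR_X^2/t^2)$ and $\Omega(\sqrt\kappa\log(1/\epsilon))$, with no logarithmic
loss, are new for quantum methods even when $f$ need not be quadratic.

\smallskip
\noindent\textbf{Quantum matrix-vector products.}
This is the closest line of work. Childs, Hung and Li \cite{CHL21} studied the model
mainly over finite fields. Childs \cite{Chi26} developed lower bounds over the reals
and showed that quadratic minimization needs a number of inquiries that is nearly
linear in the dimension. These results count individual inquiries as a function of
$n$. Ours determine the convergence rate in terms of accuracy and conditioning, and
they count rounds, however the inquiries within a round are entangled.

\smallskip
\noindent\textbf{Quantum linear system solvers.}
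The algorithm of \cite{HHL09} and its successors access a matrix through its entries
or a block encoding, and they return a quantum state. Lower bounds for that task,
including a bound on the query depth, can be found in \cite{HHL09,OD21,WZ24}. They do
not apply to an oracle that returns a whole product $Ax$.

\smallskip
\noindent\textbf{Techniques.}
Our backward induction follows the pattern of round elimination for pointer chasing
\cite{NW93,KNTZ01}. Keeping a random oracle in superposition, so that it records the
inquiries, is Zhandry's idea \cite{Zha19}. It was applied to parallel queries to hash
chains in \cite{CFHL21} and adapted to random unitaries in \cite{MH25,GY25}. The
observation that few matrix-vector products produce only low-rank frequencies is used
in \cite{CHL21}. What we add is an exchange of tests for random rotations whose loss
is additive in the exponent (Lemmas~\ref{lem:rep} and~\ref{lem:step}), and a way to
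remove the dependence on precision (Lemma~\ref{lem:band}).

\subsection{Notation and outline}

We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_F$ for
the Frobenius norm, whose inner product is $\langle M,S\rangle=\tr(M^\top S)$. The
standard basis vectors are $e_1,e_2,\ldots$, and $\mathbf 1$ is the all-one vector.
Compact groups and spheres carry their invariant probability measures. All Hilbert
spaces are separable.

Section~\ref{sec:span} collects the instances that are hard under the linear span
assumption. Section~\ref{sec:quantum} states the general theorem, derives
Theorems~\ref{thm:spp}--\ref{thm:exact} from it, and reduces it to a proposition on
chains of rotations. That proposition is proved in section~\ref{sec:chain}.
Section~\ref{sec:tight} discusses tightness, and section~\ref{sec:conclusion} lists
what remains open.

\section{Hard instances under the linear span assumption}\label{sec:span}

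The material of this section is classical. We put it in the form needed later.

\subsection{Krylov subspaces}

A \emph{base instance} consists of a symmetric matrix $H_0\in\RR^{n_0\times n_0}$, a
matrix $A_0\in\RR^{m_0\times n_0}$, and vectors $h_0\in\RR^{n_0}$, $b_0\in\RR^{m_0}$.

\begin{definition}\label{def:flag}
A \emph{Krylov flag of length $t$} for a base instance is a pair of chains of subspaces
$\cK_0\subseteq\cdots\subseteq\cK_t\subseteq\RR^{n_0}$ and
$\cJ_0\subseteq\cdots\subseteq\cJ_t\subseteq\RR^{m_0}$ such that $h_0\in\cK_0$,
$b_0\in\cJ_0$, and
\[
H_0\cK_s+A_0^\top\cJ_s\subseteq\cK_{s+1},\qquad A_0\cK_s\subseteq\cJ_{s+1}
\qquad(0\le s<t).
\]
For an integer $w\ge1$, the flag has \emph{width} $w$ if $\cK_0$ and $\cJ_0$ have
dimension at most $w$ and the dimension grows by at most $w$ at each step of either
chain.
\end{definition}

Suppose a classical method starts from $h_0$ and $b_0$ and only forms linear
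combinations of oracle answers. After $t$ inquiries its output lies in
$\cK_t\times\cJ_t$. A lower bound under the linear span assumption is therefore a
statement that this subspace contains no good point.

\subsection{Two special instances}

The first instance uses a difference matrix, as in \cite{OX}. Let $k=2t+2$ and define
$B\in\RR^{k\times k}$ by $(Bx)_1=x_1$ and $(Bx)_i=x_i-x_{i-1}$ for $i\ge2$. Its inverse
is the lower triangular all-one matrix, so
\begin{equation}\label{eq:B}
\|B\|\le2,\qquad\|B^{-1}\|\le k .
\end{equation}
Given $R\ge0$, let $z=R\mathbf 1/\sqrt k$, $A_0=\frac{L_A}3B$ and $b_0=A_0z$. For the
objective we take one of
\begin{equation}\label{eq:cases}
\text{(a)}\quad H_0=\tfrac{L_f}5B^\top B,\ \ h_0=H_0z;
\qquad\qquad
\text{(b)}\quad H_0=\mu I,\ \ h_0=0 .
\end{equation}

\begin{lemma}\label{lem:bidiag}
In both cases, $\cK_s=\cJ_s=\Span\{e_1,\ldots,e_{s+1}\}$ is a Krylov flag of width $1$,
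and $\dist(z,\cK_t)=R/\sqrt2$.
\end{lemma}

\begin{proof}
Since $B\mathbf 1=e_1$ and $B^\top e_1=e_1$, the vectors $b_0$ and $h_0$ are multiples
of $e_1$. The matrices $H_0$ and $A_0$ are tridiagonal. Finally, $\cK_t$ omits exactly
half of the coordinates.
\end{proof}

The second instance is the worst case of the conjugate gradient method; see
\cite{Gre79,Nem92}.

\begin{lemma}\label{lem:cheb}
Let $0<\zeta_-<\zeta_+$ and $j\ge1$. There are a diagonal matrix $D$ of order $j+1$
with entries in $[\zeta_-,\zeta_+]$ and a unit vector $z$ such that
\[
\dist\big(z,\Span\{Dz,\ldots,D^jz\}\big)\ge E_j(\zeta_+/\zeta_-).
\]
\end{lemma}

\begin{proof}
Put $E=E_j(\zeta_+/\zeta_-)$. The polynomial
$p_*(\zeta)=E\,T_j\big(\frac{\zeta_++\zeta_--2\zeta}{\zeta_+-\zeta_-}\big)$ satisfies
$p_*(0)=1$, and $p_*(\zeta_i)=(-1)^iE$ at some points $\zeta_0<\cdots<\zeta_j$ of
$[\zeta_-,\zeta_+]$. Lagrange interpolation gives $p(0)=\sum_il_i\,p(\zeta_i)$ for
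every $p$ of degree at most $j$, with coefficients $l_i$ of sign $(-1)^i$. Taking
$p=p_*$ shows that $E\sum_i|l_i|=1$. Let $D$ have the entries $\zeta_i$, and let
$z_i=(E|l_i|)^{1/2}$. If $p(0)=1$, then
$E\le\sum_iz_i^2|p(\zeta_i)|\le\|p(D)z\|$, which is the claim.
\end{proof}

\section{Lower complexity bounds of quantum first-order methods}\label{sec:quantum}

We now remove the linear span assumption. The hard instance consists of $d$ copies of
the base matrices, of which only the first carries the linear terms. For orthogonal
matrices $U$ and $V$ of orders $n=n_0d$ and $m=m_0d$, define the isometric embeddings
$U_1z:=U(z\otimes e_1)$ and $V_1z:=V(z\otimes e_1)$, and the \emph{rotated instance}
\begin{equation}\label{eq:rotated}
\hat H=U(H_0\otimes I_d)U^\top,\qquad \hat A=V(A_0\otimes I_d)U^\top,\qquad
h=U_1h_0,\qquad b=V_1b_0 .
\end{equation}

\begin{theorem}[reduction to Krylov subspaces]\label{thm:transfer}
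Let a base instance have a Krylov flag of length $t$ and width $w$. Let
$\beta,\gamma,\delta\in(0,1)$, and let $d$ be an integer with
\begin{equation}\label{eq:dim}
d\ \ge\ \frac{C\,qwt^2}{\delta^2}\,\log\frac{2qwt}{\beta\gamma\delta}.
\end{equation}
For every $(t,q)$-method in dimensions $n=n_0d$ and $m=m_0d$, there are a rotated
instance \eqref{eq:rotated}, a symmetric matrix $H$ and a matrix $A$ with the following
properties.
\begin{enumerate}
\item $\|H-\hat H\|\le\gamma\|H_0\|$ and $\|A-\hat A\|\le\gamma\|A_0\|$. If $H_0$ is a
multiple of the identity, then $H=\hat H$.
\item On the data $(H,A,h,b)$, with probability at least $1-\beta$, the output satisfies
\begin{equation}\label{eq:confined}
\dist(U_1^\top\bar x,\cK_t)\le\delta\,\dist(\bar x,U_1\cK_t),\qquad
\dist(V_1^\top\bar y,\cJ_t)\le\delta\,\dist(\bar y,V_1\cJ_t).
\end{equation}
\end{enumerate}
The same holds for methods with an arbitrary encoding and at most $t/2$ rounds.
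\end{theorem}

In words, whatever the output has outside the Krylov subspace is almost orthogonal to
the one copy that matters. We apply the theorem first and prove it afterwards.

\subsection{Lower complexity bounds}

\begin{lemma}\label{lem:dist}
If \eqref{eq:confined} holds, then
$\|\bar x-U_1z\|\ge\sqrt{1-\delta^2}\,\dist(z,\cK_t)$ for every $z\in\RR^{n_0}$.
\end{lemma}

\begin{proof}
Let $x'$ be the component of $\bar x$ orthogonal to $U_1\cK_t$, and let $z'$ be the
component of $z$ orthogonal to $\cK_t$. Then
$\langle x',U_1z'\rangle=\langle U_1^\top\bar x,z'\rangle\le\delta\|x'\|\|z'\|$. Hence
\[
\|\bar x-U_1z\|^2\ge\|x'-U_1z'\|^2\ge\|x'\|^2-2\delta\|x'\|\|z'\|+\|z'\|^2
\ge(1-\delta^2)\|z'\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:spp} and~\ref{thm:eco}]
Apply Theorem~\ref{thm:transfer} to the instance of Lemma~\ref{lem:bidiag} with
$d=n/k$, $\beta=0.1$, $\delta=1/2$ and $\gamma=10^{-3}k^{-2}$. Put $\hat x=U_1z$, so
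that $\|\hat x\|=R$ and $\hat A\hat x=b$. By Lemmas~\ref{lem:bidiag}
and~\ref{lem:dist}, with probability at least $0.9$,
\[
\Delta:=\|\bar x-\hat x\|\ge\sqrt{3/8}\,R\ge0.6R .
\]
We work on this event. By \eqref{eq:B} and item 1, the singular values of $A$ lie in
$[L_A/(4k),L_A]$. Therefore
\begin{equation}\label{eq:feas}
\|A\hat x-b\|\le\gamma L_AR,\qquad
\|A\bar x-b\|\ge\frac{L_A\Delta}{4k}-\gamma L_AR\ge\frac{0.149\,L_AR}{k},
\end{equation}
and the two residuals differ by at least $L_AR/(7k)$. In case (a) of \eqref{eq:cases},
the eigenvalues of $H$ lie in $[L_f/(6k^2),L_f]$, and
$\|\nabla f(\hat x)\|=\|(H-\hat H)\hat x\|\le\gamma L_fR$. Thus
\begin{equation}\label{eq:obj}
f(\bar x)-f(\hat x)\ge\frac{L_f\Delta^2}{12k^2}-\gamma L_fR\Delta
\ge\frac{0.0294\,L_fR^2}{k^2}.
\end{equation}
In case (b) we have exactly $f=\frac\mu2\|\cdot\|^2$.

In Theorem~\ref{thm:spp}, $\phi(x)=f(x)+R_Y\|Ax-b\|$, and $\phi^*\le\phi(\hat x)$
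whenever $R\le R_X$. Case (a) with $R=R_X$ gives
\[
\phi(\bar x)-\phi^*\ge\frac{L_fR_X^2}{35k^2}+\frac{L_AR_XR_Y}{7k}.
\]
Case (b) with $R=L_AR_Y/(7\mu k)$ gives
\[
\phi(\bar x)-\phi^*\ge\frac{L_AR_YR}{7k}-\frac{\mu R^2}2=\frac{L_A^2R_Y^2}{98\mu k^2}.
\]
Since $k=2(t+1)$, these are the stated bounds.

For Theorem~\ref{thm:eco} take $R=1$. The only feasible point is $x^*=A^{-1}b$, and
$\|x^*-\hat x\|\le4k\gamma=0.004/k\le0.001$. In case (a),
\[
f(x^*)-f(\hat x)\le\gamma L_f\|x^*-\hat x\|+\tfrac{L_f}2\|x^*-\hat x\|^2
\le10^{-5}L_f/k^2 .
\]
The first two bounds now follow from \eqref{eq:feas}, \eqref{eq:obj} and
$\|x^*\|\le1.001$. In case (b), $\mu x^*+A^\top y^*=0$, so
$\mu\|x^*\|\ge L_A\|y^*\|/(4k)$. Since $\|\bar x-x^*\|\ge0.599\ge\|x^*\|/2$, the last
bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $E=E_j(K)$ and $\gamma=\eps E/(300\kappa j^2)$. Take $D$ and $z$ from
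Lemma~\ref{lem:cheb} with $\zeta_-=1+3\gamma K$ and $\zeta_+=K-3\gamma K$.

In case (i), let $H_0=D$, $h_0=Dz$, $A_0=0$ and $b_0=0$, with
$\cK_s=\Span\{Dz,\ldots,D^{s+1}z\}$ and $\cJ_s=\{0\}$. In case (ii), let $H_0=0$,
$h_0=0$, $A_0=D^{1/2}$ and $b_0=A_0z$, with
\[
\cK_s=\Span\{D^lz:1\le l\le\lceil s/2\rceil\},\qquad
\cJ_s=\Span\{D^lb_0:0\le l\le\lfloor s/2\rfloor\}.
\]
Both are Krylov flags of width $1$, and $\cK_t=\Span\{Dz,\ldots,D^jz\}$.

Since $K\ge2$ and $6\gamma\le1/4$, we have
\[
0\le\frac{\zeta_++\zeta_-}{\zeta_+-\zeta_-}-\frac{K+1}{K-1}
=\frac{K+1}{K-1}\cdot\frac{6\gamma K}{K-1-6\gamma K}\le72\gamma .
\]
Also $(\log T_j)'(\cosh s)=j\tanh(js)/\sinh s\le j^2$ for $s>0$. Hence
\[
\dist(z,\cK_t)\ge e^{-72\gamma j^2}E\ge(1-\eps/4)E .
\]

Apply Theorem~\ref{thm:transfer} with this $\gamma$ and with $\beta=\eps$,
$\delta^2=\eps/4$ and $d=n/(j+1)$. The nonzero base matrix has its singular values in
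$[1+\gamma\kappa,\kappa-\gamma\kappa]$, and the perturbation has norm at most
$\gamma\kappa$. So the resulting instance belongs to the class, and its solution
satisfies $\|x^*-U_1z\|\le\gamma\kappa\le\eps E/300$. By Lemma~\ref{lem:dist}, with
probability at least $1-\eps$,
\[
\frac{\|\bar x-x^*\|}{\|x^*\|}\ge\frac{(1-\eps/4)^2-\eps/300}{1+\eps/300}\,E
\ge(1-\eps)E .\qedhere
\]
\end{proof}

For problems over balls, the objective error transfers from any base instance without
further computation.

\begin{corollary}\label{cor:any}
Consider a base instance with a Krylov flag of length $t$, where $H_0$ is positive
definite or zero. Let $\phi_0$ and $\phi_0^*$ be its primal objective and optimal value
over the balls of radii $R_X$ and $R_Y$ about the origin. Given $\eps>0$, if $\gamma$
and $\delta$ are small enough, then the instance of Theorem~\ref{thm:transfer} over
balls of the same radii is convex, and with probability at least $1-\beta$,
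\[
\phi(\bar x)-\phi^*\ \ge\ \min\{\phi_0(z):z\in\cK_t,\ \|z\|\le R_X\}-\phi_0^*-\eps .
\]
\end{corollary}

\begin{proof}
Convexity follows from item 1. Let $\hat\phi$ be the primal objective of
\eqref{eq:rotated}. For $x=U\sum_iz_i\otimes e_i$ we have $z_1=U_1^\top x$ and
\[
\hat\phi(x)=\sum_i\tfrac12z_i^\top H_0z_i-h_0^\top z_1
+R_Y\Big(\|A_0z_1-b_0\|^2+\sum_{i>1}\|A_0z_i\|^2\Big)^{1/2}\ge\phi_0(z_1),
\]
with equality on the range of $U_1$. So the optimal value of $\hat\phi$ is $\phi_0^*$.
On $X$ we have $|\phi-\hat\phi|\le\gamma(\|H_0\|R_X^2+\|A_0\|R_XR_Y)$. By
\eqref{eq:confined}, the point $U_1^\top\bar x$ is within $\delta R_X$ of its
projection onto $\cK_t$, which has norm at most $R_X$. The claim follows because
$\phi_0$ is Lipschitz continuous on the ball.
\end{proof}

\subsection{A key proposition}

We will hide the first copy behind a chain of random rotations. Fix a Schwartz function
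$\chi_0$ on $\RR$ with $\int|\chi_0|^2=1$ whose Fourier transform is supported in
$[-1,1]$, and let $c_0^2=\int s^2|\chi_0(s)|^2ds$. For $\sigma>0$ and
$W\in\RR^{d\times d}$ put
\[
\chi(W)=\prod_{a,a'}\sigma^{-1/2}\chi_0(W_{aa'}/\sigma).
\]
Then $|\chi|^2$ is a probability density under which
$\EE\|W\|_F^2=c_0^2\sigma^2d^2$. The Fourier transform of $\chi$ is supported in the
Frobenius ball of radius $d/\sigma$.

Let $G_1,\ldots,G_{t+1}$ be uniform in $\SO(d)$, and let $W_1,\ldots,W_{t+1}$ have
density $|\chi|^2$, all independent. Define
\begin{equation}\label{eq:chain}
S_s=G_s+W_s,\qquad u_0=e_1,\qquad u_s=G_su_{s-1}\qquad(1\le s\le t+1).
\end{equation}
We call $(G_s,W_s)$ the $s$-th \emph{link}. A method will have access to the matrices
$S_s$, and its task will be to find $u_{t+1}$. The next definition describes the access
and the task.

\begin{definition}
A function on $\RR^{d\times d}$ with values in a Hilbert space has \emph{order at most
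$r$} if it is a finite sum of bounded Borel functions, each of which depends only on
the orthogonal projection of its argument onto some linear space consisting of
matrices of rank at most $r$.

A \emph{test} on a Hilbert space $\cE$ is a weakly Borel family of operators
$0\preceq\sT(v)\preceq I$ on $\cE$, indexed by the unit vectors $v\in\RR^d$. Its
\emph{size} is $\|\EE_v\sT(v)\|$, where $v$ is uniform.
\end{definition}

For example, a bounded Borel function of $Sx_1,\ldots,Sx_{r'}$ and
$S^\top y_1,\ldots,S^\top y_{r''}$ has order at most $r'+r''$. Orders add under
multiplication of matrix-valued functions, because rank is subadditive.

\begin{proposition}\label{pro:chain}
Let $r,t\ge1$, $d\ge4rt+4$ and $\eta\in(0,1)$, and put
\begin{equation}\label{eq:Nnu}
N=\big\lceil 11d^{3/2}/\sigma+\log_2(1/\eta)\big\rceil,\qquad \nu=(N+1)^{4rt}.
\end{equation}
Let $\cH$ be a finite-dimensional Hilbert space and $\psi_0\in\cH$ a unit vector. For
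$1\le j\le t$ and $1\le s\le t+1$, let $\sU_{j,s}$ be a function of order at most $r$
from $\RR^{d\times d}$ to the unitaries of $\cH$. Define
\begin{equation}\label{eq:sweep}
\psi_j=\sU_{j,1}(S_1)\,\sU_{j,2}(S_2)\cdots\sU_{j,t+1}(S_{t+1})\,\psi_{j-1}.
\end{equation}
Then every test $\sT$ on $\cH$ of size at most $\alpha$, $\alpha>0$, satisfies
\[
\big(\EE\langle\psi_t,\sT(u_{t+1})\psi_t\rangle\big)^{1/2}
\le2t\eta+\sqrt\alpha\,(\nu/\eta)^t .
\]
\end{proposition}

We call the product in \eqref{eq:sweep} a \emph{sweep}. It visits the links from the
last to the first, and fixed unitaries can be absorbed into its factors. When $\sigma$
is small, $t$ sweeps suffice to approximate $u_t$. The proposition says that they do
not reach $u_{t+1}$.

\subsection{Proof of Theorem~\ref{thm:transfer}}

\emph{The instance.} Put $\cK_{t+1}=\RR^{n_0}$ and $\cJ_{t+1}=\RR^{m_0}$. After
orthogonal changes of coordinates, which can be absorbed into $U$ and $V$, all $\cK_s$
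and $\cJ_s$ are coordinate subspaces. The \emph{level} $\ell(a)$ of a primal coordinate
$a$ is the least $s$ with $e_a\in\cK_s$. Levels of dual coordinates are defined from
the $\cJ_s$ in the same way. By Definition~\ref{def:flag}, the vectors $h_0$ and $b_0$
are supported on level $0$, and an entry of $H_0$ or $A_0$ vanishes if the levels of
its indices differ by more than one. Each level $s\le t$ has at most $w$ primal and at
most $w$ dual coordinates.

Draw the links \eqref{eq:chain} with $\sigma=\gamma/\big(2c_0d\sqrt{2t+2}\big)$. Let
$O_0=I$ and $O_s=G_s\cdots G_1$. Let $U$ and $V$ be block diagonal, with the block
$O_{\ell(a)}$ at coordinate $a$. Then $h=h_0\otimes e_1$ and $b=b_0\otimes e_1$ are not
random, so the description of the method does not depend on the links. For a vector $x$
with blocks $x_a\in\RR^d$ we have
\begin{equation}\label{eq:U1}
(U_1^\top x)_a=\langle x_a,u_{\ell(a)}\rangle .
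\end{equation}
Put $\Gamma_{s,s}=I$, $\Gamma_{s,s-1}=S_s$ and $\Gamma_{s-1,s}=S_s^\top$. Define $H$
and $A$ by their blocks
\[
H_{aa'}=(H_0)_{aa'}\,\Gamma_{\ell(a),\ell(a')},\qquad
A_{aa'}=(A_0)_{aa'}\,\Gamma_{\ell(a),\ell(a')},
\]
where a block is zero if the two levels differ by more than one. The matrix $H$ is
symmetric, and it equals $\hat H$ if $H_0$ is a multiple of the identity.

Since $O_sO_{s-1}^\top=G_s$, replacing each $S_s$ by $G_s$ gives $\hat H$ and $\hat A$.
Grouped by levels, $A-\hat A$ consists of one block subdiagonal and one block
superdiagonal. Each has norm at most $\|A_0\|\max_s\|W_s\|$, and the analogous statement
holds for $H-\hat H$. So item 1 holds when $\max_s\|W_s\|_F\le\gamma/2$. By Markov's
inequality and the choice of $\sigma$, this event has probability at least $1/2$.

\smallskip
\emph{A round is a sweep.} The product $Ax$ involves $S_s$ only through the vectors
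\[
S_sx_{a'}\quad(\ell(a')=s-1)\qquad\text{and}\qquad
S_s^\top\sum_{\ell(a')=s}(A_0)_{aa'}x_{a'}\quad(\ell(a)=s-1).
\]
There are at most $2w$ of them, and the same count applies to $Hx$ and $A^\top y$. Put
$r=6qw$. For each label $\omega$, the $q$ answers are thus affine functions of
$(S_1,\ldots,S_{t+1})$. They depend on $S_s$ only through its projection onto a linear
space $\cL_{\omega,s}$ of matrices of rank at most $r$. Hence the phase in
\eqref{eq:qoracle} has the form $\theta_\omega+\sum_s\langle M_{\omega,s},S_s\rangle$
with $M_{\omega,s}\in\cL_{\omega,s}$. Up to a fixed diagonal unitary, $\sO$ is therefore
the product over $s$ of the commuting unitaries
$\sum_\omega e^{\ii\langle M_{\omega,s},S_s\rangle}|\omega\rangle\langle\omega|$, each
of order at most $r$. So \eqref{eq:method} has the form \eqref{eq:sweep}.

\smallskip
\emph{The test.} Let $\sT(v)$ be the projection onto the span of those
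$|\omega\rangle$ for which
\begin{equation}\label{eq:hit}
\sum_{\ell(a)=t+1}\langle\bar x_a^\omega,v\rangle^2
>\delta^2\sum_{\ell(a)=t+1}\|\bar x_a^\omega\|^2
\end{equation}
holds, or the same inequality holds for $\bar y^\omega$. At $v=u_{t+1}$, the left side
of \eqref{eq:hit} equals $\dist(U_1^\top\bar x,\cK_t)^2$ by \eqref{eq:U1}. The sum on
the right is at most $\dist(\bar x,U_1\cK_t)^2$. So \eqref{eq:confined} fails with
probability at most $\EE\langle\psi_t,\sT(u_{t+1})\psi_t\rangle$, taken over the links
and the measurement.

For uniform $v$ we have $\EE v_1^{2i}\le(2i-1)!!/d^i$, and hence
$\EE e^{dv_1^2/4}\le\sqrt2$. The ratio of the two sums in \eqref{eq:hit}, when defined,
is a convex combination of variables distributed as $v_1^2$. By the inequalities of
Jensen and Markov, \eqref{eq:hit} has probability at most $\sqrt2e^{-d\delta^2/4}$ for
each $\omega$. Thus $\sT$ has size at most $\alpha=4e^{-d\delta^2/4}$.

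Apply Proposition~\ref{pro:chain} with $\eta=\sqrt\beta/(8t)$. Here
$\log(N+1)=O(\log(2dt/(\beta\gamma)))$. If $C$ is large enough, \eqref{eq:dim} gives
$d\ge4rt+4$ and
\[
\sqrt\alpha\,(\nu/\eta)^t
=2\exp\Big(-\frac{d\delta^2}8+24qwt^2\log(N+1)+t\log\frac1\eta\Big)\le\frac{\sqrt\beta}4 .
\]
So \eqref{eq:confined} fails with probability at most $\beta/4$. Since item 1 holds
with probability at least $1/2$, there is a realization of the links for which both
items hold.

\smallskip
\emph{Arbitrary encodings.} Each $\sO_\omega$ is a Borel function of the projections of
$S_1,\ldots,S_{t+1}$ onto $\cL_{\omega,1},\ldots,\cL_{\omega,t+1}$. Choose refining
finite partitions of these spaces that generate their Borel sets. Then $\sO_\omega$ is
a limit in probability of unitary-valued functions of the $t+1$ cell indices.

With such a function in place of $\sO_\omega$, one round can be carried out in two
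sweeps. The first sweep, controlled on $\omega$, adds the cell index of each link into
an auxiliary register. A fixed unitary then applies the function, and the second sweep
subtracts the indices again. All factors have order at most $r$. After padding with
idle sweeps, the bound $\beta/4$ applies to each approximating method. The final states
converge in probability, so the bound passes to the limit, and we conclude as before.
\qed

\section{Lower bound for a chain of rotations}\label{sec:chain}

This section proves Proposition~\ref{pro:chain}. We will exchange a test that
recognizes $u_{s+1}$ after $s$ sweeps for one that recognizes $u_s$ after $s-1$ sweeps.
The new test acts on the space of functions of link $s+1$, which records the inquiries
made to that link.

The exchange has to be very efficient. In our application the logarithm of the
reciprocal size starts at order $d$. If each step lost a constant fraction of it, then
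$d$ would have to be exponential in $t$. We lose only an additive term.

\subsection{Low-rank polynomials on the rotation group}

The important point in the next lemma is that the same number $p_i$ occurs in both
conclusions. If $p_i$ is small, the $i$-th component identifies $u$. If it is not, the
component is of no use in identifying $Gu$.

\begin{lemma}\label{lem:rep}
Let $\rho,N\ge1$ be integers and $d\ge2\rho+4$. There is a finite-dimensional space
$\cP\subset L^2(\SO(d))$ that contains all functions $G\mapsto\langle M,G\rangle^j$ with
$\rank M\le\rho$ and $0\le j\le N$, and that has the following structure. There are an
index set $\cI$ with $|\cI|\le(N+1)^{2\rho}$, numbers $p_i>0$, and, for each unit vector
$u$, mutually orthogonal projections $\Pi_i^u$, $i\in\cI$. They depend continuously on
$u$, they sum to the projection onto $\cP$, and they satisfy:
\begin{enumerate}
\item[(a)] $\EE_u\Pi_i^u\preceq p_iI$ for uniform $u$;
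\item[(b)] for every $u$, every test $\sT$ of size at most $\alpha$ on a Hilbert space
$\cE$, and every $F$ in the range of $\Pi_i^u\otimes I_\cE$,
\[
\EE_G\big\langle F(G),\sT(Gu)F(G)\big\rangle\le\frac{\alpha}{p_i}\,\|F\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following standard facts \cite{GW09,Kna02}. If $\pi$ is an irreducible
unitary representation of a compact group, then
\begin{equation}\label{eq:schur}
\EE_G|\tr(\pi(G)Z)|^2=\|Z\|_F^2/\dim\pi ,
\end{equation}
and $L^2$ of the group is the orthogonal sum of the spaces $\{\tr(\pi(\cdot)Z)\}$ over
inequivalent $\pi$. The irreducible representations $\pi_\lambda$ of $\SO(d)$ are
indexed by integer highest weights
$\lambda_1\ge\lambda_2\ge\cdots\ge|\lambda_{\lfloor d/2\rfloor}|$, where only the last
entry can be negative, and only for even $d$. By the branching rule, the restriction of
$\pi_\lambda$ to $\SO(d-1)$ is multiplicity free, and each highest weight $\lambda'$ in
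it satisfies $|\lambda_l|\ge|\lambda'_l|\ge|\lambda_{l+1}|$ for all $l$. Missing
entries are read as zero.

\emph{The space $\cP$.} Let $\Lambda$ consist of the highest weights with
$\lambda_1\le N$ and at most $\rho$ nonzero entries. Let $\cP$ be the sum of the spaces
$\cP_\lambda=\{\tr(\pi_\lambda(\cdot)Z)\}$ over $\lambda\in\Lambda$.

Consider a nonzero component $\tr(\pi_\lambda(\cdot)Z)$ of $\langle M,G\rangle^j$. The
latter function is a matrix coefficient of $(\CC^d)^{\otimes j}$, so
$\lambda_1\le j\le N$. It is also invariant under right multiplication by every
rotation that fixes the row space of $M$ pointwise. The component inherits this
invariance, so $\pi_\lambda$ has a nonzero vector fixed by a conjugate of
$\SO(d-\rho)$. Each application of the branching rule lowers the number of nonzero
entries by at most one. Hence $\lambda\in\Lambda$, and $\langle M,G\rangle^j\in\cP$.

\emph{The projections.} Let $\Sigma_u\cong\SO(d-1)$ be the stabilizer of $u$. Let $\cI$
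be the set of pairs $i=(\lambda,\lambda')$ such that $\lambda\in\Lambda$ and $\lambda'$
occurs in the restriction of $\pi_\lambda$ to $\Sigma_{e_1}$. Since $d\ge2\rho+4$, both
weights have all entries in $\{0,\ldots,N\}$, and they vanish beyond position $\rho$.
So $|\cI|\le(N+1)^{2\rho}$.

Let $Q_i$ be the projection onto the $\lambda'$-component of the space of
$\pi_\lambda$. For $u=ge_1$ put $Q_i^u=\pi_\lambda(g)Q_i\pi_\lambda(g)^*$. This does not
depend on the choice of $g$, because $Q_i$ commutes with $\pi_\lambda(\Sigma_{e_1})$.
Define $\Pi_i^u$ on $\cP_\lambda$ by $Z\mapsto Q_i^uZ$, and let it vanish on
$\cP_\lambda^\perp$. By \eqref{eq:schur}, these are mutually orthogonal projections
whose sum is the projection onto $\cP$. Put
\[
p_i=\rank Q_i/\dim\pi_\lambda .
\]
The matrix $\EE_uQ_i^u$ commutes with $\pi_\lambda$. By Schur's lemma and a comparison
of traces, it equals $p_iI$. This proves (a).

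\emph{Proof of (b).} First let $F(G)=\tr(\pi_\lambda(G)Z)$ be scalar, with $Z=Q_i^uZ$.
Fix $G_0\in\SO(d)$. For $g\in\Sigma_u$,
\[
F(G_0g)=\tr\big(Q_i^u\pi_\lambda(g)Q_i^u\cdot Z\pi_\lambda(G_0)Q_i^u\big).
\]
The range of $Q_i^u$ is irreducible under $\Sigma_u$. Applying \eqref{eq:schur} first
to $\Sigma_u$ and then to $\SO(d)$ gives
\begin{equation}\label{eq:coset}
\EE_{g\in\Sigma_u}|F(G_0g)|^2\le\frac{\|Z\|_F^2}{\rank Q_i}=\frac1{p_i}\,\EE_G|F(G)|^2 .
\end{equation}
Summing over an orthonormal basis extends \eqref{eq:coset} to $\cE$-valued $F$. We
apply it to the function $G\mapsto\sT(G_0u)^{1/2}F(G)$, which lies in the same range.
Since $G_0gu=G_0u$, we obtain
\[
\EE_{g\in\Sigma_u}\big\langle F(G_0g),\sT(G_0gu)F(G_0g)\big\rangle
\le\frac1{p_i}\,\EE_G\big\langle F(G),\sT(G_0u)F(G)\big\rangle .
\]
Now average over a uniform $G_0$. On the left, $G_0g$ is uniform. On the right, $G_0u$
is uniform and independent of $G$, so the average is at most $\alpha\|F\|^2/p_i$.
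\end{proof}

\subsection{Removing the dependence on precision}

A method of high precision has amplitudes of arbitrarily high degree in $G$, so
Lemma~\ref{lem:rep} does not apply to it directly. This is the reason for the
perturbation $W$. A Fourier transform in $W$ locates the frequency of an amplitude to
within $d/\sigma$, and the large part of the frequency can then be divided out.

From now on $r,t,d,\eta,N,\nu$ are as in Proposition~\ref{pro:chain}. Let
\[
\cR=L^2\big(\SO(d)\times\RR^{d\times d},\ dG\,|\chi(W)|^2dW\big)
\]
be the space of square integrable functions of one link. For $P\in\RR^{d\times d}$, let
$M(P)$ be a matrix of rank at most $rt$ nearest to $P$ in the Frobenius norm. It is
unique and continuous in $P$ outside a closed null set. Define
\begin{equation}\label{eq:F}
(\sF F)(G,P)=e^{-\ii\langle M(P),G\rangle}\,(2\pi)^{-d^2/2}
\int F(G,W)\,\chi(W)\,e^{-\ii\langle P,W\rangle}\,dW .
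\end{equation}
By Plancherel's theorem, $\sF$ is an isometry from $\cR$ to
$L^2(\SO(d))\otimes L^2(dP)$, and it is isometric for each fixed $G$. We use the same
symbol for an operator and for its tensor product with an identity.

Call $F\in\cR\otimes\cE$ \emph{admissible} if $F(G,W)=\psi(G+W)$, where
$\psi:\RR^{d\times d}\to\cE$ has order at most $rt$ and $\|\psi(S)\|=1$ for all $S$.

\begin{lemma}\label{lem:band}
Let $\cP$ be the space of Lemma~\ref{lem:rep} with $\rho=2rt$. If $F$ is admissible,
then $\sF F$ is within distance $\eta$ of $\cP\otimes L^2(dP)\otimes\cE$.
\end{lemma}

\begin{proof}
With $F(G,W)=\psi(G+W)$, formula \eqref{eq:F} defines a bounded function $\Phi(G,P)$
for all $G\in\RR^{d\times d}$. By Plancherel's theorem,
\begin{equation}\label{eq:unit}
\int\|\Phi(G,P)\|^2dP=1\qquad\text{for every }G\in\RR^{d\times d}.
\end{equation}
Write $\psi=\sum_l\psi_l$, where $\psi_l$ depends only on the projection onto a space
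$\cL_l$ of matrices of rank at most $rt$. With
$k_P(S)=(2\pi)^{-d^2/2}\chi(-S)e^{\ii\langle P,S\rangle}$, we have
\begin{equation}\label{eq:conv}
\Phi(G,P)=\sum_l e^{-\ii\langle M(P),G\rangle}\,(\psi_l*k_P)(G).
\end{equation}
Let $\Phi_N(\cdot,P)$ be the Taylor polynomial of degree $N$ of the smooth function
$\Phi(\cdot,P)$ at $G=0$.

The $l$-th term of \eqref{eq:conv} depends only on the projection of $G$ onto
$\cL_l+\RR M(P)$. Its Taylor polynomial is therefore a linear combination, with
coefficients in $\cE$, of powers $\langle M,G\rangle^j$ with $j\le N$ and $M$ in that
space. Such $M$ have rank at most $2rt$. Hence $\Phi_N(\cdot,P)\in\cP\otimes\cE$.

It remains to bound $\Phi-\Phi_N$. As a tempered distribution, the Fourier transform of
each scalar component of $\psi_l$ is supported in $\cL_l$. The Fourier transform of the
Schwartz function $k_P$ is supported in the ball of radius $d/\sigma$ about $P$. If
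$\|P-M(P)\|_F>d/\sigma$, these supports are disjoint, and $\Phi(\cdot,P)=0$. Otherwise
the Fourier transform of $\Phi(\cdot,P)$ is supported in the ball of radius $2d/\sigma$
about the origin.

Fix $G\in\SO(d)$, so that $\|G\|_F=\sqrt d$. By the Paley--Wiener--Schwartz theorem,
$g_P(s)=\Phi(sG,P)$ extends to an entire function of exponential type at most
$\tau=2d^{3/2}/\sigma$. It is bounded on $\RR$. Every such function satisfies the
interpolation formula behind Bernstein's inequality \cite[Ch.~11]{Boa54}:
\[
g'(s)=\frac{4\tau}{\pi^2}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(2l+1)^2}\,
g\Big(s+\frac{(2l+1)\pi}{2\tau}\Big).
\]
The absolute values of the coefficients sum to $\tau$, and the formula applies to the
derivatives of $g$ as well. Minkowski's inequality in $L^2(dP)$, \eqref{eq:unit} and
induction give $\big(\int\|g_P^{(j)}(s)\|^2dP\big)^{1/2}\le\tau^j$ for all $j$ and all
real $s$. Taylor's formula with integral remainder now yields
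\[
\Big(\int\|\Phi(G,P)-\Phi_N(G,P)\|^2dP\Big)^{1/2}
\le\frac{\tau^{N+1}}{(N+1)!}\le\Big(\frac{e\tau}{N+1}\Big)^{N+1}\le2^{-N}\le\eta ,
\]
by \eqref{eq:Nnu}. Squaring and averaging over $G$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:chain}}

The two lemmas combine into the following exchange of tests.

\begin{lemma}\label{lem:step}
For every $\alpha>0$ there is a test $\sQ$ on $\cR$, of size at most
$\alpha\nu^2/\eta^2$, with the following property. For every test $\sT$ of size at most
$\alpha$ on a Hilbert space $\cE$, every admissible $F\in\cR\otimes\cE$ and every unit
vector $u$,
\[
\Big(\EE_{G,W}\big\langle F(G,W),\sT(Gu)F(G,W)\big\rangle\Big)^{1/2}
\le\langle F,\sQ(u)F\rangle^{1/2}+2\eta .
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:rep} with $\rho=2rt$, so that $|\cI|\le\nu$. Let
$\cI_0=\{i:p_i\le\alpha\nu/\eta^2\}$, and define
\[
\sQ(u)=\sF^*\Big(\sum_{i\in\cI_0}\Pi_i^u\Big)\sF .
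\]
This is a test, and by part (a) its size is at most $\nu\cdot\alpha\nu/\eta^2$.

Let $\Phi=\sF F$, a unit vector. For $\Psi\in L^2(\SO(d))\otimes L^2(dP)\otimes\cE$,
write $[\Psi]$ for the norm of $G\mapsto\sT(Gu)^{1/2}\Psi(G,\cdot)$. This is a
seminorm, and $[\Psi]\le\|\Psi\|$. For each fixed $G$, the map $\sF$ is an isometry
acting only on the variable $W$. So the left side of the claim equals $[\Phi]$. We
decompose
\[
\Phi=\sum_{i\in\cI_0}\Pi_i^u\Phi+\sum_{i\notin\cI_0}\Pi_i^u\Phi+\Phi^\perp .
\]
The first sum has norm $\langle F,\sQ(u)F\rangle^{1/2}$, and $\|\Phi^\perp\|\le\eta$ by
Lemma~\ref{lem:band}. For the second sum, we apply part (b) on the space
$L^2(dP)\otimes\cE$ and then the Cauchy--Schwarz inequality:
\[
\sum_{i\notin\cI_0}[\Pi_i^u\Phi]\le\sum_{i\notin\cI_0}\sqrt{\alpha/p_i}\,\|\Pi_i^u\Phi\|
\le\frac{\eta}{\sqrt\nu}\sum_{i\in\cI}\|\Pi_i^u\Phi\|\le\eta .\qedhere
\]
\end{proof}

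\begin{proof}[Proof of Proposition~\ref{pro:chain}]
Let $\cR_s$ be a copy of $\cR$ for link $s$, and put
\[
\cE_{t+1}=\cH,\qquad\cE_s=\cR_{s+1}\otimes\cE_{s+1}\qquad(1\le s\le t).
\]
Once links $1,\ldots,s$ are fixed, each $\psi_j$ is a function of the remaining links,
and we regard it as a unit vector of $\cE_s$. For $s=t+1,t,\ldots,1$ we construct a
test $\sT_s$ on $\cE_s$ of size at most $\alpha_s=\alpha(\nu/\eta)^{2(t+1-s)}$. Writing
\[
a_s=\big(\EE\,\langle\psi_{s-1},\sT_s(u_s)\psi_{s-1}\rangle_{\cE_s}\big)^{1/2},
\]
with the expectation over links $1,\ldots,s$, we will ensure that
$a_{s+1}\le a_s+2\eta$. We start with $\sT_{t+1}=\sT$, so that $a_{t+1}$ is the
quantity to be bounded.

Suppose that $\sT_{s+1}$ has been constructed, where $1\le s\le t$. Let $\sQ$ be the
test on $\cR_{s+1}$ that Lemma~\ref{lem:step} provides for $\alpha_{s+1}$. Fix links
$1,\ldots,s$, which fixes $u_s$. The map $S_{s+1}\mapsto\psi_s\in\cE_{s+1}$ takes unit
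values. It has order at most $rs\le rt$, because $S_{s+1}$ enters $s$ factors of order
at most $r$. So $\psi_s\in\cR_{s+1}\otimes\cE_{s+1}$ is admissible. Recall that
$u_{s+1}=G_{s+1}u_s$. Applying Lemma~\ref{lem:step} with $u=u_s$, and then Minkowski's
inequality over links $1,\ldots,s$, gives
\begin{equation}\label{eq:exchange}
a_{s+1}\le\big(\EE\,\langle\psi_s,\sQ(u_s)\psi_s\rangle_{\cE_s}\big)^{1/2}+2\eta .
\end{equation}

Next we undo sweep $s$. By \eqref{eq:sweep}, $\psi_s=\sB\sC\psi_{s-1}$, where
\[
\sB=\sU_{s,1}(S_1)\cdots\sU_{s,s}(S_s),\qquad
\sC=\sU_{s,s+1}(S_{s+1})\cdots\sU_{s,t+1}(S_{t+1}).
\]
With links $1,\ldots,s$ fixed, $\sB$ is a unitary on the factor $\cH$ alone. It
therefore commutes with $\sQ(u_s)$, which acts on $\cR_{s+1}$. Multiplication by $\sC$
is a unitary on $\cE_s$ that does not depend on links $1,\ldots,s$. Hence
\[
\sT_s(v):=\sC^*\sQ(v)\sC
\]
is a test on $\cE_s$ with the same size as $\sQ$, which is at most $\alpha_s$, and
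\[
\langle\psi_s,\sQ(u_s)\psi_s\rangle=\langle\psi_{s-1},\sT_s(u_s)\psi_{s-1}\rangle .
\]
So \eqref{eq:exchange} reads $a_{s+1}\le a_s+2\eta$, as required.

Finally, $\psi_0$ does not depend on the links, and $u_1=G_1e_1$ is uniform. Thus
$a_1^2\le\alpha_1$, and $a_{t+1}\le2t\eta+\sqrt\alpha\,(\nu/\eta)^t$.
\end{proof}

\section{On the tightness of the lower complexity bounds}\label{sec:tight}

\subsection{Upper complexity bounds of classical methods}

The first bound of Theorem~\ref{thm:spp} is attained up to a constant factor by the
deterministic methods of \cite{Nes05,CLO14}, which make one inquiry at a time. For
$f=\frac\mu2\|\cdot\|^2$, the dual objective has an $(L_A^2/\mu)$-Lipschitz gradient,
and the method of \cite{Nes05b} attains the second bound up to a constant factor. These
methods therefore remain optimal when quantum and parallel inquiries are allowed.

For Theorem~\ref{thm:exact}, let $p_*$ be the polynomial from the proof of
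Lemma~\ref{lem:cheb} for the interval $[1,K]$, and write
$p_*(\zeta)=1-\zeta\tilde p(\zeta)$. The Chebyshev iteration returns $\tilde p(H)h$ in
case (i), using $j-1=t$ inquiries. It returns $\tilde p(A^\top A)A^\top b$ in case
(ii), using $2j-1\le t$ inquiries. In both cases the relative error is at most
$E_j(K)$. So for all fixed $t$, $q$ and $\kappa\ge2$, the best relative error that a
quantum method can guarantee in every dimension, with any fixed positive probability, is
exactly $E_j(K)$ in the sense of an infimum.

\subsection{Parallelism and encodings}

A single round of $n$ inquiries reveals $H$ and $A$ to any accuracy. For fixed $t$,
Theorem~\ref{thm:spp} allows $q$ of order $n/\log n$. Its dependence on $q$ is therefore
optimal up to a logarithmic factor.

The factor $2$ for arbitrary encodings cannot be removed. From the answers at two points
$x$ and $\xi$, such an oracle may apply the phase
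\[
\exp\big(\ii\langle\nabla f(\xi)+h,\nabla f(x)+h\rangle\big)=\exp(\ii\,\xi^\top H^2x).
\]
Fourier sampling in $\xi$, as in \cite{Jor05}, then returns $H^2x$, and a third inquiry
in the same round returns $Hx$. Such a method takes two Krylov steps per round, which
by Theorem~\ref{thm:transfer} is the most that any encoding permits.

\section{Concluding remarks}\label{sec:conclusion}

We have shown that, on large quadratic and bilinear problems, the linear span assumption
loses no generality even against quantum methods with parallel inquiries and unlimited
precision. In particular, the convergence rates identified by Ouyang and Xu cannot be
improved by such methods, and the Chebyshev iteration is exactly optimal.

Three limitations remain. First, our dimension is cubic in $t$, while a dimension
linear in $t$ suffices against deterministic methods \cite{OX}. We do not know the
smallest dimension in which the exact quantum bounds hold. Second, the output must be a
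classical vector. Proposition~\ref{pro:chain} is informative only for tests of very
small size, so it does not cover methods that return one copy of a quantum state
proportional to $x^*$, or only an estimate of $\phi^*$. Third, we count oracle rounds.
Quantum algorithms that exploit the entries of a structured matrix to lower the cost of
each round are not excluded.

\end{document}
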